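\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tO}{\tilde O}
\newcommand{\op}{\mathrm{op}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sy}{\mathsf{y}}
\DeclareMathOperator{\tr}{tr}

\title{On the Transition from Convex to Logistic Loss Curves\\ in Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network behaves convexly during training if the curvature of its loss in the direction of the gradient stays positive. Littwin and Wolf observed that width promotes this behavior, and analyzed it for linear networks at initialization. We determine the width that it requires over an entire training run. We treat non-linear networks of any fixed depth, with a smooth odd activation and standard initialization, whose layers are all trained by gradient flow on $N$ Gaussian inputs with random labels. If the width $n$ exceeds a constant multiple of $N$, the curvature is positive at all times.

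If $N/n$ is large, and at most a small power of $n$, convex behavior fails, although there are far more parameters than samples. In this regime we compute the loss curve. It rests at the error of the zero predictor until time $\log(N/n)/(2\lambda)+O(1)$ and then falls along a logistic function of rate $2\lambda$, where $\lambda$ is an explicit function of the depth and the activation. Small mini-batches nevertheless show positive curvature during both the plateau and the fall.
\end{abstract}

\section{Introduction}

The training curves of deep networks often resemble those of convex problems, and convex theory is used to predict them and to set learning rates~\cite{bu}. The loss itself is far from convex, so an explanation has to concern the path that the optimizer takes. Littwin and Wolf~\cite{lw} proposed to follow one number along this path, the curvature in the direction of the gradient. They measured it to be mostly positive, and more so in wider networks. Their analysis covers linear networks at initialization and leaves a precise treatment of many samples open.

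A second line of work shows that very wide networks stay close to their linearization~\cite{jacot,du,liu}. Its Hessian bounds give positive curvature once the width $n$ is a sufficiently large polynomial in the number of samples $N$. They do not tell us how much width is needed, or what happens with less. One might expect the number of parameters to decide, since the tangent kernel at initialization is bounded away from singularity as soon as $n^2$ exceeds $N$ by logarithmic factors~\cite{bombari}.

In this work we study the question for the synthetic task of~\cite{lw}: a fully connected network, whose input dimension equals its width, fits random binary labels with the square loss. We show that convex behavior depends on the number of samples per neuron. It holds for all time when $N/n$ is small, and it fails when $N/n$ is large.

We also identify what replaces it. For $n\ll N\le n^{1+\gamma}$, with $\gamma>0$ a constant, the loss curve converges to a logistic function at every depth, and we find its rate and its location. The first half of the memorization thus takes place on the concave part of the limiting curve. This is not a kernel effect, because a fixed kernel always produces a convex curve.

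\subsection{Terminology}

Fix a depth $L\ge1$ and an odd, non-linear $\sigma\in C^2(\mathbb R)$ with bounded $\sigma'$ and $\sigma''$. We normalize it by $\E\sigma(\zeta)^2=1$, where $\zeta\sim\mathcal N(0,1)$. A multiple of $\tanh$ is an example. The network is
\[
F(x)=a^\top\sigma\big(W^L\sigma(\cdots\sigma(W^1x))\big),\qquad W^l\in\mathbb R^{n\times n},\quad a\in\mathbb R^n .
\]
All entries of $\theta=(W^1,\dots,W^L,a)$ start as independent $\mathcal N(0,1/n)$ variables. The inputs $x_s\sim\mathcal N(0,I_n)$ and the uniform labels $y_s\in\{\pm1\}$, $s\le N$, are independent. Put $\alpha=N/n$ and
\[
\ell=\frac1N\sum_{s}(F(x_s)-y_s)^2,\qquad \cL=\frac\alpha2\,\ell,\qquad g=\nabla\cL,\qquad \dot\theta=-g .
\]
The factor $\alpha/2$ only sets the unit of time. The Hessian of $\cL$ is $\cH=G+H$, where $G=\frac1n\sum_s\nabla F(x_s)\nabla F(x_s)^\top$ is the Gauss--Newton matrix. The \emph{curvature} is $\hat g^\top\cH\hat g$, with $\hat g=g/\|g\|$. ``With high probability'' means with probability tending to one as $n\to\infty$. Constants $c,C>0$ depend only on $L$ and $\sigma$.

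\section{Observations}

We report no new experiments. Two existing observations motivate the analysis, and they are linked by the identities
\begin{equation}\label{eq:basic}
\dot\cL=-\|g\|^2,\qquad \ddot\cL=2\,g^\top\cH g .
\end{equation}
By \eqref{eq:basic}, the curvature stays non-negative exactly when the loss is a convex function of time. A network that behaves convexly can never speed up.

The first observation is the mostly positive curvature found in~\cite{lw}. In the large scale experiments there, it is measured on mini-batches. The second is that networks trained on random labels often make little progress for a while and then fit the data quickly~\cite{zhang,gu}. For gradient flow, such a plateau forces negative curvature. Our results exhibit both behaviors in one model, and show that they can occur in the same run.

\section{Analysis}

The activation enters the results through
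\[
\mu=\E\sigma'(\zeta),\qquad \chi=\E\sigma'(\zeta)^2,\qquad m=1-\mu^2,\qquad
\lambda_l=\frac{\chi-\mu^2}{1-\mu^2}\sum_{i=0}^{l-1}\chi^i .
\]
Since $\sigma$ is non-linear, $m>0$ and $0=\lambda_0<\lambda_1<\dots<\lambda_L$. We write $\lambda=\lambda_L$.

\subsection{Overview}

Let $X=\Phi^0=n^{-1/2}[x_1,\dots,x_N]$, $Z^l=W^l\Phi^{l-1}$ and $\Phi^l=n^{-1/2}\sigma(\sqrt nZ^l)$. The scaled outputs, labels and residuals are $f=\Phi^{L\top}a$, $\sy=n^{-1/2}(y_s)_s$ and $r=f-\sy$, so that $\cL=\frac12\|r\|^2$. We separate the linear part of each layer by setting
\[
\Xi^0=X,\qquad \Xi^l=\Phi^l-\mu Z^l,\qquad u^L=a,\qquad u^{l-1}=\mu W^{l\top}u^l .
\]
Stack these into $\Xi\in\mathbb R^{(L+1)n\times N}$ and $u\in\mathbb R^{(L+1)n}$. Then $f=\Xi^\top u$ exactly. Define the block diagonal matrices
\[
\sM=\mathrm{diag}(I,mI,\dots,mI),\qquad \sC=m\cdot\mathrm{diag}(\lambda_0I,\lambda_1I,\dots,\lambda_LI).
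\]
We will show that $\Xi\Xi^\top\approx\alpha\sM$ and $\dot\Xi\approx-\sC ur^\top$ when $\alpha$ is large.

These two relations suggest the answer. The vector $u$ relaxes quickly to a least squares fit, which is nearly zero because the labels are noise. The layers then align with the labels at the rates $\lambda_l$, and the last one wins. From then on $f$ is nearly orthogonal to $r$, so $1-\ell\approx m\|a\|^2$ and
\[
\dot\ell\approx-2m\lambda\|a\|^2\ell\approx-2\lambda\,\ell(1-\ell).
\]

Three steps turn this into a proof. First, we estimate the derivative of $\Xi$ uniformly over a large ball of weights, on vectors whose entries are evenly spread. Second, we find a Lyapunov function that keeps $u$ near the least squares fit and keeps the weights bounded. Third, we show that training keeps the relevant vectors evenly spread. This requires the flow to amplify perturbations by at most a power of $\alpha$. Bounding $\|H\|$ only gives the exponential of such a power, so we prove that $G$ absorbs the large part of $H$.

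\subsection{Main Results}

The first theorem shows that a width linear in the number of samples suffices for convex behavior during all of training.

\begin{theorem}\label{thm:wide}
There is $c>0$ such that if $1\le N\le cn$, then with high probability, for all $t\ge0$,
\[
\hat g^\top\cH\hat g\ge\frac m8,\qquad \|H\|\le C\sqrt{N/n}+n^{-1/3},\qquad \ell(t)\le e^{-mt/2}\ell(0).
\]
\end{theorem}

The second theorem is our main result. It shows that linear width cannot be improved, and it describes the loss curve of narrower networks.

\begin{theorem}\label{thm:narrow}
There are $\gamma,C>0$, and for every $\epsilon>0$ a constant $C_\epsilon$, such that the following hold with high probability if $C_\epsilon n\le N\le n^{1+\gamma}$.
\begin{enumerate}
\item[(a)] The first time $t_*$ at which $\ell=\frac12$ satisfies $\big|t_*-\frac{1}{2\lambda}\log\frac Nn\big|\le C$.
\item[(b)] The loss curve is logistic:
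\[
\sup_{t\ge1}\Big|\ell(t)-\frac1{1+e^{2\lambda(t-t_*)}}\Big|\le\epsilon .
\]
\item[(c)] At some time before $t_*$, the curvature satisfies $\hat g^\top\cH\hat g\le-\lambda+\epsilon$.
\end{enumerate}
\end{theorem}

The plateau therefore lasts for a time of order $\log(N/n)$, whereas the duration of the fall does not depend on $N$ or $n$. Depth changes the rate but not the shape.

The last theorem shows that small mini-batches cannot detect the negative curvature. For a set $B$ of samples, let $g_B$ and $\cH_B$ be the gradient and the Hessian of $\frac1{2n}\sum_{s\in B}(F(x_s)-y_s)^2$, evaluated along the same flow.

\begin{theorem}\label{thm:batch}
In the setting of Thm.~\ref{thm:narrow}, with high probability, $g_B^\top\cH_Bg_B\ge\frac12\|g_B\|^2$ for all $B$ with $|B|\le n^{1/3}$ and all $t$ with $\ell(t)\ge\epsilon$.
\end{theorem}

\section{Discussion}

Earlier work at comparable widths concerns convergence. Nguyen~\cite{nguyen} obtains it at linear width, and Bombari et al.~\cite{bombari} at sublinear width, in both cases from specially scaled initializations. Logistic curves are classical for linear networks with small initial weights~\cite{saxe}. In Thm.~\ref{thm:narrow} the initial weights are not small, and it is training that brings the network close to a saddle. The closest work on plateaus is by Montanari and Urbani~\cite{mu}. Using non-rigorous mean field theory, they predict a plateau and a drop for two-layer networks that fit noise starting from small output weights. Mean field equations are also available for deep linear networks with $N$ proportional to $n$~\cite{bp}. We know of no earlier proof of the threshold for convex behavior, or of the logistic law, in a deep non-linear network.

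Several of our tools are borrowed. Separating the linear part of the activation is standard for random features~\cite{pw,fw}, and the nearly rank one form of the first gradient step appears in~\cite{ba}. We also use Gaussian conditioning~\cite{bolthausen,yang}, the last layer argument for convergence~\cite{nguyen}, and a variant of the balancedness identity of linear networks~\cite{ach}.

The results leave some questions open. We locate the threshold up to a constant factor and do not show that there is a single critical ratio. The exponent $\gamma$ is small. We expect the logistic law to persist almost up to $N=n^2$, but we do not prove it. The proofs use gradient flow, a smooth odd activation and random labels, and the inputs have entries of unit variance, whereas those of~\cite{lw} have unit norm. ReLU networks and structured labels need further ideas.

\appendix

\section{Proof of Thm.~\ref{thm:wide}}

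\subsection{Notation and standard facts}

Since $F$ is odd, replacing $(x_s,y_s)$ by $(y_sx_s,1)$ changes neither the loss nor the law of the inputs. We therefore take all labels equal to $1$. The \emph{state} $\omega=(X,\theta)$ initially has independent $\mathcal N(0,1/n)$ entries, and $X$ is constant along the flow.

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the operator norm, the Frobenius norm and the largest absolute entry. For tuples such as $\omega$, $\|\cdot\|$ is the Euclidean norm of all entries. We put $\|\theta\|_\op=\max(\|a\|,\|W^1\|,\dots,\|W^L\|)$. A subscript $s$ selects a column.

Let $\Lambda=n^\gamma$. We write $\tO(x)$ for a quantity bounded by $\Lambda^Cx$ for large $n$, where $C$ depends on neither $\gamma$ nor $\epsilon$. In a statement with $\tO$ in its hypothesis, the exponent in the conclusion may depend on the one in the hypothesis. Only finitely many exponents occur, and $\gamma$ is chosen last, small enough for all of them. A vector is \emph{flat} if its entries are $\tO(n^{-1/2})$. An event holds \emph{w.o.p.} (with overwhelming probability) if its failure probability is smaller than every power of $1/n$.

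Besides the inequalities of Hoeffding and Bernstein, we use two facts.
\begin{itemize}
\item[(F1)] Under $\mathcal N(0,I/n)$, any two events satisfy $\PP(A)\PP(A')\le e^{-n\,\mathrm{dist}(A,A')^2/4}$. A centered $K$-Lipschitz image of a standard Gaussian vector is $CK$-subgaussian~\cite{ledoux}.
\item[(F2)] For $k$ i.i.d.\ $K$-subgaussian vectors in $\mathbb R^d$, the empirical second moment matrix is within $CK^2\max(\delta,\delta^2)$ of its mean in operator norm, where $\delta=(\sqrt d+x)/\sqrt k$, with probability at least $1-2e^{-x^2}$~\cite[Thm.~5.39, Rem.~5.40]{vershynin}.
\end{itemize}
At initialization, w.o.p.,
\begin{equation}\label{eq:init}
\|\theta\|_\op\le3,\qquad \|\Phi^l\|\le C(1+\sqrt\alpha),\qquad \Phi^l_s\cdot\Phi^l_{s'}=\delta_{ss'}+\tO(n^{-1/2}).
\end{equation}
The first bound is classical. The second follows from (F2), since, given the weights, the columns of $\sqrt n\Phi^l$ are odd Lipschitz functions of independent inputs. The third follows by induction on $l$ from Bernstein's inequality. Indeed, given layer $l-1$, the pre-activations of two distinct samples form $n$ independent centered Gaussian pairs with covariance $I_2+\tO(n^{-1/2})$.

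\subsection{Comparing two states}

Let $D^k=\sigma'(\sqrt nZ^k)$. For \emph{arbitrary} $u\in\mathbb R^{(L+1)n}$ and $r\in\mathbb R^N$, define
\[
Y^L=u^Lr^\top,\quad R^k=D^k\odot Y^k-\mu u^kr^\top,\quad Y^{k-1}=u^{k-1}r^\top+W^{k\top}R^k,\quad S^k=R^k\Phi^{k-1\top}.
\]
By backpropagation, the gradient of $u^\top\Xi r$, with $u$ and $r$ held fixed, is $S^k$ in $W^k$ and $Y^0$ in $X$. Put $S(u,r)=(S^1,\dots,S^L)$ and
\[
\eta(u,r)=\max_{1\le k\le L}\big(\sqrt n\|Y^k\|_\infty+\|R^k\|\big).
\]
The columns have the form $Y^k_s=r_s\beta^k_s$ and $R^k_s=r_sb^k_s$, where $\beta^L_s=u^L$ and
\begin{equation}\label{eq:back}
b^k_s=D^k_s\odot\beta^k_s-\mu u^k,\qquad \beta^{k-1}_s=u^{k-1}+W^{k\top}b^k_s .
\end{equation}
When no arguments are specified, $u$ and $r$ are those of the state, and $v^l=\Phi^lr$.

Let $\delta$ denote the change of a quantity from $\omega$ to $\omega'$. Since $\Xi^lr=v^l-\mu W^lv^{l-1}$, summation by parts gives
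\begin{equation}\label{eq:parts}
\delta u\cdot\Xi r=\delta a\cdot v^L+\mu\sum_{l=1}^L(u^l+\delta u^l)\cdot\delta W^lv^{l-1}.
\end{equation}
In particular, the flow is
\begin{equation}\label{eq:flow}
\dot a=-v^L,\qquad \dot W^l=-\mu u^lv^{l-1\top}-S^l .
\end{equation}

Let $K\ge2+\sqrt\alpha$. Call a state \emph{$K$-bounded} if $\|\theta\|_\op$ and all $\|\Phi^l\|$ are at most $K$. We have $\delta Z^l=\delta W^l\Phi^{l-1}+W'^l\delta\Phi^{l-1}$, and $\sigma$ is Lipschitz. Hence every state within distance $K$ of a $K$-bounded one is $K^C$-bounded. Likewise, between $K$-bounded states, $Z^l,\Phi^l,\Xi,u,r$ change by at most $K^C\|\delta\omega\|$ in Frobenius norm. By \eqref{eq:back}, $\|\beta^k_s\|+\|b^k_s\|\le(2+\|\theta\|_\op)^C\|u\|$.

\begin{lemma}\label{lem:two}
Let $\omega,\omega'$ be $K$-bounded, hold $u,r$ fixed, and evaluate $\eta=\eta(u,r)$ at $\omega$ only. Then
\[
\|\delta R^k\|_F+\|\delta Y^k\|_F+\|\delta S\|\le K^C\eta\|\delta\omega\|,\qquad
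\big|u^\top(\delta\Xi-\mathrm d\Xi[\delta\omega])r\big|\le K^C\eta\|\delta\omega\|^2 .
\]
\end{lemma}

\begin{proof}
We have $\|\delta D^k\|_F\le C\sqrt n\|\delta Z^k\|_F$. The first bound follows by downward induction from
\[
\delta R^k=\delta D^k\odot Y^k+D'^k\odot\delta Y^k,\qquad
\delta Y^{k-1}=\delta W^{k\top}R^k+W'^{k\top}\delta R^k,
\]
together with $\delta S^k=\delta R^k\Phi'^{k-1\top}+R^k\delta\Phi^{k-1\top}$.

For the second, expand $\sigma$ entrywise to first order. With $R^{L+1}=0$, this gives
\[
u^{k\top}\delta\Xi^kr+\langle W^{k+1\top}R^{k+1},\delta\Phi^k\rangle=\langle R^k,\delta Z^k\rangle+O\big(\sqrt n\|Y^k\|_\infty\|\delta Z^k\|_F^2\big).
\]
Moreover,
\[
\langle R^k,\delta Z^k\rangle=\langle S^k,\delta W^k\rangle+\langle W^{k\top}R^k,\delta\Phi^{k-1}\rangle+\langle R^k,\delta W^k\delta\Phi^{k-1}\rangle .
\]
The last term is at most $\|R^k\|\|\delta W^k\|_F\|\delta\Phi^{k-1}\|_F$. On summing over $k$, the terms containing $W^\top R$ telescope.
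\end{proof}

Define the remainder $\cR(\omega,\omega')=r\cdot(\delta f-\mathrm df[\delta\omega])$. By \eqref{eq:parts},
\begin{equation}\label{eq:rem}
\cR(\omega,\omega')=\mu\sum_l\delta u^l\cdot\delta W^lv^{l-1}+\delta u\cdot\delta\Xi\,r+u^\top(\delta\Xi-\mathrm d\Xi[\delta\omega])r .
\end{equation}
When $\delta X=0$, its second order part is $\frac12\delta\theta^\top H\delta\theta$. Lemma~\ref{lem:two} therefore gives
\begin{equation}\label{eq:H}
\|H\|+\frac{|\cR(\omega,\omega')|}{\|\delta\omega\|^2}\le K^C\Big(\|r\|+\sqrt n\|r\|_\infty\max_{k\ge1,\,s}\|\beta^k_s\|_\infty\Big).
\end{equation}
The definition of $\cR$ also gives $\delta\omega\cdot\delta(\nabla_\omega\cL)=\|\delta f\|^2+\cR(\omega,\omega')+\cR(\omega',\omega)$. The part of the left side that involves $X$ is $\langle\delta X,\delta Y^0\rangle$. Thus two $K$-bounded solutions of the flow with $\eta\le K^C$ satisfy
\begin{equation}\label{eq:stab}
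\frac12\frac d{dt}\|\delta\omega\|^2\le-\|\delta f\|^2+|\cR(\omega,\omega')|+|\cR(\omega',\omega)|+K^C\|\delta X\|_F\|\delta\omega\| .
\end{equation}

\subsection{Stability implies flatness}

The law of the initial state and the flow are both symmetric under permutations of the samples, and of the units of any layer, including the input. Let $\cE$ be a set of initial states that is invariant under these permutations. A function on $\cE$ is \emph{stable} if it changes by $\tO(n^{-1/2})$ between any two points of $\cE$ at distance at most $n^{-1/2}\log n$. Changes are measured in Frobenius norm unless stated otherwise. A function is \emph{equivariant} if its indices are permuted along with the samples and units. ``W.o.p.\ on $\cE$'' means outside a subset of $\cE$ whose probability is smaller than every power of $1/n$.

\begin{lemma}\label{lem:flat}
Let $A$ be a stable equivariant matrix on $\cE$ whose $k$ rows are indexed by the samples, or by the units of one layer. If $\|A\|_F=\tO(\sqrt{k/n})$ on $\cE$, then w.o.p.\ on $\cE$ every row has norm $\tO(n^{-1/2})$.
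\end{lemma}

\begin{proof}
Fix a row. By symmetry and Markov's inequality, its norm is at most $\sqrt{2/k}\,\sup_\cE\|A\|_F$ on a subset $\cE'$ with $\PP(\cE')\ge\PP(\cE)/2$. Let $\cE''\subset\cE$ be the set where the norm exceeds this value by more than the stability bound. The two sets are at distance at least $n^{-1/2}\log n$. By (F1), $\PP(\cE'')^2/2\le\PP(\cE')\PP(\cE'')\le e^{-\log^2n/4}$. Take a union bound over the rows.
\end{proof}

The proof uses only the permutations that act on the rows. The set on which the conclusion holds is again invariant, so the lemma can be applied repeatedly.

Suppose that the state at time $t$ is $\tO(1)$-bounded and is a stable function of the initial state on $\cE$. Suppose also that $\|r\|=\tO(\sqrt\alpha)$. Then, w.o.p.\ on $\cE$,
\begin{equation}\label{eq:flat}
r,\ u\text{ and all }\beta^k_s\text{ are flat at time }t .
\end{equation}
For $r$, $u$ and $\beta^L_s=a$ this is Lemma~\ref{lem:flat}. Assume that all $\beta^k_s$ are stable and flat. Then $b^k_s$ is stable, because $\|\delta D^k_s\odot\beta^k_s\|\le C\sqrt n\|\beta^k_s\|_\infty\|\delta Z^k\|_F$. By \eqref{eq:back}, $\beta^{k-1}_s$ is stable too. Lemma~\ref{lem:flat} and a union bound over $s$ show that it is flat.

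\subsection{Conclusion}

Let $N\le cn$. Given $\Phi^{L-1}$ satisfying \eqref{eq:init}, the rows of $\sqrt n\Phi^L$ are i.i.d., centered and $C$-subgaussian. Expand their covariance in Hermite polynomials. The degree one part is positive semidefinite, and the even degrees vanish. The part of degree at least three has diagonal entries $m+o(1)$ and off-diagonal entries $\tO(n^{-3/2})$. For small $c$, (F2) gives $\Phi^{L\top}\Phi^L\succeq\frac m2I$ with high probability. Since $f$ is Gaussian given $\Phi^L$, we also have $\|r(0)\|\le C\sqrt{(N+\log n)/n}$ with high probability. Let $\cE$ be the intersection of these events with \eqref{eq:init}.

On $\cE$, consider a ball of small constant radius around $\theta(0)$. In this ball the state is $C$-bounded, and the tangent kernel $\Theta=(\partial_\theta f)(\partial_\theta f)^\top$ satisfies $CI\succeq\Theta\succeq\Phi^{L\top}\Phi^L\succeq\frac m4I$. While the flow stays in the ball, $\|r(t)\|\le e^{-mt/4}\|r(0)\|$, and its path has length at most $C\|r(0)\|$. For small $c$ it therefore never leaves. This proves the bound on $\ell$, and also
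\begin{equation}\label{eq:G}
g^\top Gg=\|\Theta r\|^2\ge\tfrac m4\,r^\top\Theta r=\tfrac m4\|g\|^2 .
\end{equation}

It remains to bound $H$. Let $\cE_t\subset\cE$ be the event that, throughout $[0,t]$,
\begin{equation}
\|r\|_\infty\le n^{-0.49},\qquad \max_{k\ge1,\,s}\|\beta^k_s\|_\infty\le n^{-0.49}.\tag{R1}
\end{equation}
For two initial states in $\cE_t$, \eqref{eq:H} and \eqref{eq:stab} give
\[
\frac d{dt}\|\delta\omega\|\le C\big(e^{-mt/4}+n^{-0.48}\big)\|\delta\omega\|+C\|\delta X\|_F .
\]
So for $t\le\log^2n$ the state at time $t$ is stable on $\cE_t$, and \eqref{eq:flat} holds w.o.p.\ on $\cE_t$. This improves on (R1) by a power of $n$. The quantities in (R1) change at speed at most $n^3$, so $\cE_{t+n^{-10}}$ holds w.o.p.\ on $\cE_t$. At $t=0$, \eqref{eq:flat} applies on $\cE$ itself. A union bound over the multiples of $n^{-10}$ shows that, with high probability, (R1) holds up to time $\log^2n$.

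Up to this time, \eqref{eq:H} gives $\|H\|\le C\|r\|+Cn^{-0.48}$. Afterwards it gives $\|H\|\le C\sqrt n\|r\|\le1/n$. This is the claimed bound on $\|H\|$. For small $c$ it is below $m/8$, and \eqref{eq:G} completes the proof.\qed

\section{Proof of Thm.~\ref{thm:narrow}}

\subsection{Estimates near the initialization}

The first lemma reduces bounds on an operator norm to bounds on flat vectors. In this appendix $\alpha\ge1$.

\begin{lemma}\label{lem:gibbs}
Let $\Gamma$ be a symmetric equivariant matrix on $\cE$ that is stable in operator norm, and let $0<h=\tO(1)$. Then $P=e^{h\Gamma/2}/\|e^{h\Gamma/2}\|_F$ is stable. If $\varsigma$ is a vector of independent signs and $\xi=P\varsigma$, then $\E_\varsigma\|\xi\|^2=1$ and
\[
\lambda_{\max}(\Gamma)\le\E_\varsigma\,\xi^\top\Gamma\xi+h^{-1}\log\dim\Gamma .
\]
W.o.p.\ on $\cE$, the vector $\xi$ is flat w.o.p.\ over $\varsigma$.
\end{lemma}

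\begin{proof}
The derivative of $e^{h\Gamma/2}$ in a direction $\Gamma'$ is $\frac h2\int_0^1e^{xh\Gamma/2}\Gamma'e^{(1-x)h\Gamma/2}dx$. By H\"older's inequality for Schatten norms, its Frobenius norm is at most $\frac h2\|\Gamma'\|\|e^{h\Gamma/2}\|_F$. Hence $\|\delta P\|_F\le h\|\delta\Gamma\|$. Next,
\[
h\lambda_{\max}(\Gamma)\le\log\tr e^{h\Gamma}=h\tr(P^2\Gamma)-\tr(P^2\log P^2)\le h\tr(P^2\Gamma)+\log\dim\Gamma .
\]
The last claim follows from Lemma~\ref{lem:flat}, applied to $P$, and Hoeffding's inequality.
\end{proof}

In our applications $\|\Gamma\|=\tO(1)$, so the signs for which $\xi$ is not flat contribute negligibly to the expectation.

\begin{lemma}\label{lem:static}
Let $\alpha=\tO(1)$. W.o.p., at all states within distance $\tO(1)$ of the initial one, and for all flat $u,u',r,r'$,
\[
\|R^k(u,r)\|=\tO(n^{-1/4}),\qquad
\langle S(u,r),S(u',r')\rangle=(u^\top\sC u')(r\cdot r')+\tO(n^{-1/4}).
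\]
\end{lemma}

\begin{proof}
First fix the four vectors and consider the initial state. We show by downward induction on $k$ that w.o.p., for all $s,s'$, the vector $\beta^k_s$ is flat and
\begin{equation}\label{eq:pair}
Z^k_{s'}\cdot b^k_s(u)=\tO(n^{-1/2}),\qquad
b^k_s(u)\cdot b^k_{s'}(u')=\delta_{ss'}(\chi-\mu^2)\sum_{l\ge k}\chi^{l-k}\,u^l\cdot u'^l+\tO(n^{-1/2}).
\end{equation}
Condition on the forward passes of $s$ and $s'$. Then $W^{k+1}=W^{k+1}\Pi+\tilde W(I-\Pi)$, where $\Pi$ projects on the span of $\Phi^k_s,\Phi^k_{s'}$, and $\tilde W$ is a Gaussian matrix independent of these passes and of $b^{k+1}_s,b^{k+1}_{s'}$. By \eqref{eq:init} and the first estimate at level $k+1$, the vector $W^{k+1\top}b^{k+1}_s$ is within Euclidean distance $\tO(n^{-1/2})$ of $\tilde W^\top b^{k+1}_s$. The latter has independent centered Gaussian entries of variance $\tO(1/n)$. Hence $\beta^k_s$ is flat, and up to the same error
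\[
b^k_s=(D^k_s-\mu)\odot u^k+D^k_s\odot\tilde W^\top b^{k+1}_s .
\]
For $k=L$ the second term is absent. Substituting into \eqref{eq:pair} produces three kinds of terms.
\begin{itemize}
\item Terms linear in $\tilde W$ are centered Gaussians of variance $\tO(1/n)$.
\item The term quadratic in $\tilde W$ is within $\tO(n^{-1/2})$ of $\frac1n(D^k_s\cdot D^k_{s'})\,b^{k+1}_s(u)\cdot b^{k+1}_{s'}(u')$. The first factor is bounded, and equals $\chi+\tO(n^{-1/2})$ when $s=s'$.
\item Given layer $k-1$, the terms without $\tilde W$ are sums of $n$ independent subgaussian variables of scale $\tO(1/n)$. In the first estimate the mean is zero, because $\sigma'$ is even. In the second it is $\delta_{ss'}(\chi-\mu^2)u^k\cdot u'^k+\tO(n^{-1/2})$, by \eqref{eq:init}.
\end{itemize}
This proves \eqref{eq:pair}. Consequently $\|R^k\|^2\le\|R^{k\top}R^k\|_F=\tO(n^{-1/2})$ and $\eta=\tO(n^{-1/4})$. Next,
\[
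\langle S(u,r),S(u',r')\rangle=\sum_{k,s,s'}r_sr'_{s'}\big(b^k_s(u)\cdot b^k_{s'}(u')\big)\big(\Phi^{k-1}_s\cdot\Phi^{k-1}_{s'}\big).
\]
The terms with $s=s'$ add up to $(u^\top\sC u')(r\cdot r')+\tO(n^{-1/2})$. Each other term is $\tO(n^{-2})$. Multiplying the inputs by independent signs $\varsigma_s$ preserves their law and multiplies such a term by $\varsigma_s\varsigma_{s'}$. By Chebyshev's inequality, these terms add up to $O(n^{-1/2})$ with high probability.

We have found a set $A$ of states, of probability at least $\frac12$, on which \eqref{eq:init} and both claims hold, and $\eta(u,r)+\eta(u',r')=\tO(n^{-1/4})$. Now let the four vectors range over a grid of mesh $n^{-10}$ in the set of flat vectors. The grid has $e^{\tO(n)}$ points. By (F1), w.o.p.\ the initial state is within distance $\tO(1)$ of \emph{every} corresponding set $A$. The same is then true of each state in the statement. Lemma~\ref{lem:two}, which needs $\eta$ only at the point of $A$, transfers both claims to that state with error $\tO(n^{-1/4})$. Multilinearity extends them from the grid to all flat vectors.
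\end{proof}

\begin{lemma}\label{lem:cov}
Let $\alpha\le\Lambda$ and $M=\Xi\Xi^\top/\alpha$. At initialization, $\|M-\sM\|\le C/\sqrt\alpha$ with high probability.
\end{lemma}

\begin{proof}
Given the weights, (F2) puts $M$ within $C/\sqrt\alpha$ of its conditional mean, which does not depend on $N$. To locate this mean we may use a larger sample. It is thus enough to prove $\|M-\sM\|\le C\sqrt{\log n/\alpha}$ for $\alpha=\lceil\Lambda^2\rceil$.

Fix a flat $u$. The entries of $\Xi^\top u$ are odd Lipschitz functions of the inputs, so $\Xi^\top u$ is flat w.o.p. Given the lower layers, the entries of a column of $\Xi^l$ are independent and symmetric. The entries of a column of $\Xi$ are therefore uncorrelated. Since $\E(\sigma(\zeta)-\mu\zeta)^2=m$, we get $\E\|\Xi^\top u\|^2=\alpha\,u^\top\sM u+\tO(n^{-1/2})$. The norm $\|\Xi^\top u\|$ is $\tO(1)$-Lipschitz on the event \eqref{eq:init} and has a polynomially bounded fourth moment, so it concentrates by (F1). Hence the set $A_u$ of states at which $\|\theta\|_\op\le3$, the vector $\Xi^\top u$ is flat, and $\big|\|\Xi^\top u\|-(\alpha u^\top\sM u)^{1/2}\big|\le1$ has probability at least $\frac12$.

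A grid of flat vectors $u$ with mesh $n^{-10}$ has $e^{Cn\log n}$ points. By (F1), w.o.p.\ for each of them there is $\omega'\in A_u$ within distance $C\sqrt{\log n}$ of the initial state $\omega$. Suppose that $\Xi(\omega)^\top u$ is flat. Then so is $r=(\Xi(\omega)-\Xi(\omega'))^\top u$. By Lemma~\ref{lem:static}, the gradient $(Y^0,S)$ of $u^\top\Xi r$ has norm at most $C\|u\|\|r\|+n^{-1/10}$ on the segment from $\omega'$ to $\omega$. Integrating along it gives
\[
\|r\|^2\le C\sqrt{\log n}\,\big(\|u\|\|r\|+n^{-1/10}\big),\qquad\text{so}\qquad \|r\|\le C\sqrt{\log n}\,\|u\|+1 .
\]
It follows that $|u^\top(M-\sM)u|\le C\sqrt{\log n/\alpha}\,(1+\|u\|^2)$ whenever $u$ and $\Xi^\top u$ are both flat. Apply Lemma~\ref{lem:gibbs} to $\Gamma=\pm(M-\sM)$ on the event \eqref{eq:init}, with $h=\alpha\log n$. The vector $\Xi^\top\xi$ is flat too, by Lemma~\ref{lem:flat} applied to $\Xi^\top P$. The bound follows.
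\end{proof}

We need one more property of the initialization. Let $J(\theta)=[\mu^LW^L\cdots W^1,\dots,\mu W^L,I]$, so that $u=J^\top a$, $\Phi^L=J\Xi$ and $JJ^\top\succeq I$. Let $\bar\theta$ be the point that the gradient flow of $\frac12u^\top\sM u$ reaches from $\theta(0)$ at time $T_0$, a constant fixed in Step~2 below. It does not depend on the data, and $\|\bar\theta-\theta(0)\|\le C\sqrt{T_0}$. Put $p=\Xi\sy/\sqrt\alpha$. For large $\alpha$, with high probability,
\begin{equation}\label{eq:seed}
\|p(0)\|\le C,\qquad \|J(\bar\theta)p(0)\|^2\ge m/3 .
\end{equation}
Indeed, multiply the inputs by independent signs, which leaves $M$ unchanged. For a matrix $A$ of bounded norm that does not depend on the data, $\|Ap\|^2$ then has mean $\tr(AMA^\top)/n$ and variance $O(1/n)$. Take $A=I$ and $A=J(\bar\theta)$.

From now on, $\cE$ is the invariant event on which \eqref{eq:init}, \eqref{eq:seed} and the conclusions of Lemmas~\ref{lem:static} and~\ref{lem:cov} hold. We consider times $t\le\log^2\alpha$. For these, $\|\theta(t)-\theta(0)\|\le\sqrt{t\cL(0)}=\tO(1)$. So the state is $\tO(1)$-bounded and Lemma~\ref{lem:static} applies to it.

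\subsection{The logistic law}

Put $\kappa=u^\top\sC u$. Call a state \emph{regular} if it satisfies (R1) and
\begin{align}
&\max_k\|R^k\|\le n^{-1/15},\qquad \|\dot\Xi+\sC ur^\top\|\le n^{-1/15},\tag{R2}\\
&\|S(u',r)\|^2\le(m\lambda\|r\|^2+2)\|u'\|^2,\qquad \|S(u,r')\|^2\le(\kappa+2)\|r'\|^2\quad\text{for all }u',r'.\tag{R3}
\end{align}
We first analyze the flow assuming (R2), and then show that it stays regular. Put $e=\Xi r/\sqrt\alpha$.

\begin{lemma}\label{lem:ode}
Let $\epsilon\le\frac14$, $C_\epsilon\le\alpha\le\Lambda$ and $\tau\le\log^2\alpha$. Suppose that the initial state is in $\cE$, and that (R2) and $\ell\ge\epsilon$ hold on $[0,\tau]$. Then on $[0,\tau]$:
\begin{enumerate}
\item[(i)] $M\succeq\frac m2I$, $\|\theta\|_\op\le C_\epsilon$, and $\int\|e\|^2\le C_\epsilon$ over every interval of length at most one.
\item[(ii)] For some $t_\circ$ with $|t_\circ-\frac1{2\lambda}\log\alpha|\le C_\epsilon$, and all $t\in[1,\tau]$, we have $\big|\ell(t)-(1+e^{2\lambda(t-t_\circ)})^{-1}\big|\le C_\epsilon\alpha^{-c}$.
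\end{enumerate}
\end{lemma}

\begin{proof}
We write $o$ for terms of norm $\tO(n^{-1/15})$, which we may take to be below $\alpha^{-10}$. Set
\[
w=\sqrt\alpha\,u,\qquad E=\frac\alpha2(1-\ell),\qquad \rho=-\frac{r\cdot\sy}\alpha,\qquad
\Omega=\|v^L\|^2+\mu^2\sum_{l=1}^L\|u^l\|^2\|v^{l-1}\|^2 .
\]
From $f=\Xi^\top u$, $\|\sy\|^2=\alpha$ and $f\cdot r=a\cdot v^L$, we get
\begin{equation}\label{eq:alg}
e=Mw-p,\qquad E=w\cdot p-\tfrac12w^\top Mw=\tfrac12w^\top Mw-a\cdot v^L,\qquad
\rho=1-\frac{w\cdot p}\alpha=\ell-\frac{u\cdot e}{\sqrt\alpha}.
\end{equation}
By (R2), $\dot r=-\kappa r+\Xi^\top\dot u+o$. By \eqref{eq:parts}, \eqref{eq:flow} and (R2), $\sqrt\alpha\,e\cdot\dot u=-\Omega+o$. Hence
\begin{equation}\label{eq:ode}
\begin{aligned}
\dot p&=\rho\,\sC w+o, &\qquad \dot M&=-\alpha^{-1/2}(\sC ue^\top+eu^\top\sC)+o,\\
\dot e&=-\ell\,\sC w-\kappa e+\sqrt\alpha M\dot u+o, &\qquad \dot E&=\Omega+\alpha\kappa\ell+o .
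\end{aligned}
\end{equation}
Note that $|\rho|\le\sqrt\ell\le C$ and that $E$ is non-decreasing.

\medskip\noindent\emph{Step 1: bounds for $t\le1$.}
As long as $\|M-\sM\|\le m/2$,
\begin{equation}\label{eq:a}
\frac12\frac d{dt}\|a\|^2=w\cdot p-w^\top Mw\le-\frac m4\|w\|^2+\frac1m\|p\|^2 .
\end{equation}
Also $\|p(t)\|^2\le C+C\int_0^t\|w\|^2$ by \eqref{eq:ode}. Gr\"onwall's inequality gives $\|p\|\le C$ and $\int\|w\|^2\le C$. Then $\|e\|\le C(1+\|w\|)$, and $M$ moves by at most $C/\alpha$, so the condition on $M$ persists. Since $v^k=\sqrt\alpha e^k+\mu W^kv^{k-1}$,
\begin{equation}\label{eq:Wdot}
\|\dot W^l\|\le C\|w\|(1+\|w\|)\prod_{k<l}(1+\|W^k\|)+o .
\end{equation}
Induction on $l$ gives $\|\theta\|_\op\le C$. This proves (i) up to time one, and we may assume $\tau\ge1$.

\medskip\noindent\emph{Step 2: there is $t_0\le1$ with $E(t_0)\ge c$ and $\|w(t_0)\|\le C$.}
In the time variable $\alpha t$, the flow \eqref{eq:flow} is, up to $o$, the flow that defines $\bar\theta$, with $\sM u$ replaced by $\Xi r/\alpha=\sM u+O(\alpha^{-1/2})$. That vector field is Lipschitz in $\|\cdot\|_\op$ on bounded sets, uniformly in $n$. Hence $\|\theta(T_0/\alpha)-\bar\theta\|_\op\le C(T_0)\alpha^{-1/2}$.

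Since $\|w\|^2\ge\alpha\|a\|^2$, \eqref{eq:a} gives $\|a(T_0/\alpha)\|^2\le9e^{-mT_0/2}+C/\alpha$. For a constant $t_1\le\frac12$ it then gives
\[
\int_{T_0/\alpha}^{2t_1}\|w\|^2\le C\big(e^{-mT_0/2}+\alpha^{-1}+t_1\big).
\]
By \eqref{eq:Wdot}, this controls the motion of the $W^l$ on that interval. Moreover, $\|p(t)-p(0)\|\le C\sqrt t$. Choose $T_0$ large, $t_1$ small, and then $\alpha$ large. By \eqref{eq:seed}, $\|Jp\|\ge\sqrt m/2$ on $[t_1,2t_1]$.

At some time in $[0,t_1]$ we have $\|w\|\le C$, and so $E\ge-C$ from then on. As $E\le C\|w\|-\frac m4\|w\|^2$, both $|E|$ and $\|w\|$ are bounded on $[t_1,2t_1]$. Since $\dot E\ge\|v^L\|^2$, some $t_0$ in this interval has $\|v^L\|\le C$. But $v^L=\sqrt\alpha J(Mw-p)$, which forces $\|w(t_0)\|\ge c$. As $\|a(t_0)\|\le C/\sqrt\alpha$, \eqref{eq:alg} gives $E(t_0)\ge c$.

\medskip\noindent\emph{Step 3: a Lyapunov function.}
From here on $t\ge t_0$, and constants may depend on $\epsilon$. Put $\Delta=\sqrt\alpha\|M-\sM\|$. At $t_0$, both $\|e\|$ and $\Delta$ are bounded by constants. We work until the first time at which $\|e\|^2+\Delta^2=\sqrt\alpha$. Until then $M\succeq\frac m2I$, $\|u\|\le C$ and $\epsilon/2\le\rho\le2$. Let
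\[
\mathcal I(t)=1+\int_{t_0}^t\|u\|\,(\|e\|^2+\Delta^2).
\]
Define $\bar W^l=W^l(t_0)-\mu\int_{t_0}^tu^lv^{l-1\top}$, which equals $W^l+o$, and put $\bar W^{L+1}=a^\top$. For $1\le l\le L$,
\begin{equation}\label{eq:bal}
\frac d{dt}\big(\bar W^l\bar W^{l\top}-\bar W^{l+1\top}\bar W^{l+1}\big)=w^le^{l\top}+e^lw^{l\top}+o,
\end{equation}
where the error has bounded rank. Let $q_l=\|\bar W^l\|_F^2-\|\bar W^l(t_0)\|_F^2$. The trace of \eqref{eq:bal} reads $2w^l\cdot e^l=\dot q_l-\dot q_{l+1}+o$. Therefore
\begin{equation}\label{eq:total}
2\,e^\top\sM^{-1}\sC w=\sum_{l=1}^L(\lambda_l-\lambda_{l-1})\dot q_l-\lambda\dot q_{L+1}+o .
\end{equation}
Let $V=\frac12e^\top M^{-1}e$. Since $2V$ is the squared norm of the projection of $r$ on the row space of $\Xi$, we have $2V\le\alpha\ell$. By \eqref{eq:ode},
\[
\dot V=-\Omega-2\kappa V-\ell\,e^\top\sM^{-1}\sC w+O(\dot{\mathcal I})+o,\qquad \dot\ell=-2\kappa\ell-2\Omega/\alpha+o .
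\]
In the derivative of $V/\ell$, the terms with $\kappa$ cancel, and those with $\Omega$ add up to $-\frac\Omega\ell(1-\frac{2V}{\alpha\ell})\le0$. Integrating, and using \eqref{eq:total} and $|q_{L+1}|\le C$, we obtain
\begin{equation}\label{eq:lyap}
\frac V\ell+\frac12\sum_{l=1}^L(\lambda_l-\lambda_{l-1})\,q_l\le C\mathcal I .
\end{equation}

\medskip\noindent\emph{Step 4: a lower bound on $q_l$.}
By \eqref{eq:alg}, $e+\rho p=\rho Mw+(1-\rho)e$. Also $|1-\rho|=|f\cdot\sy|/\alpha\le C\|u\|$. Hence, for $l\ge1$, $e^l+\rho p^l=\rho mw^l+z$ with $\|z\|\le C\|u\|(\Delta+\|e\|)$. Add the derivative of $p^lp^{l\top}/(m\lambda_l)$ to \eqref{eq:bal}. Up to an error $o$ of bounded rank, the right side becomes
\[
2\rho m\,w^lw^{l\top}+w^lz^\top+zw^{l\top}\succeq-\frac{zz^\top}{2\rho m}.
\]
So the change since $t_0$ of
\[
\bar W^l\bar W^{l\top}-\bar W^{l+1\top}\bar W^{l+1}+\frac{p^lp^{l\top}}{m\lambda_l}
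\]
is bounded below by $-Q$, for some $Q\succeq0$ with $\tr Q\le C\mathcal I$.

For $1\le k\le L+1$, let $q_{l,k}$ be $q_l$ minus the sum of the $k$ largest squared singular values of $\bar W^l$. Let $\Pi$ project on the orthogonal complement of $p^l(t)$ and of the top $k$ left singular vectors of $\bar W^l$. Its corank is at most $k+1$. Take the trace of the last inequality against $\Pi$. Ky Fan's maximum principle and $\|W^l(t_0)\|\le C$ give
\[
q_{l,k}\ge q_{l+1,k+1}-C\mathcal I .
\]
Since $q_{L+1,k}\ge-\|a(t_0)\|^2$, we get $q_{l,1}\ge-C\mathcal I$, that is, $q_l\ge\|\bar W^l\|^2-C\mathcal I$. The coefficients $\lambda_l-\lambda_{l-1}$ in \eqref{eq:lyap} are positive. Also $|\dot\Delta|\le C\|u\|\|e\|+o$ by \eqref{eq:ode}. Together these give
\begin{equation}\label{eq:I}
\|e\|^2+\Delta^2+\|\theta\|_\op^2\le C\mathcal I,\qquad\text{and hence}\qquad \dot{\mathcal I}\le C\|u\|\,\mathcal I .
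\end{equation}

\medskip\noindent\emph{Step 5: $\mathcal I$ is bounded.}
By \eqref{eq:ode}, $\dot E\ge\|v^L\|^2+c\sum_{l\ge1}\|w^l\|^2-o$. By \eqref{eq:alg}, $E\le C\|w\|^2+\|v^L\|^2$. Thus
\begin{equation}\label{eq:growth}
E+\|w\|^2\le C(\dot E+\|w^0\|^2)+o .
\end{equation}
The block $p^0=X\sy/\sqrt\alpha$ is constant, so $\|w^0\|\le\|p^0\|+\|e\|+\Delta\|u\|\le C\alpha^{1/4}$. Fix a large constant $C'$. While $E\le C'\sqrt\alpha$, \eqref{eq:growth} gives $\int\|w\|^2\le C\sqrt\alpha\log^2\alpha$, and so $\int\|u\|\le1$. Afterwards it gives $E+\|w\|^2\le C\dot E$, and so $\|w\|\le C\dot E/\sqrt E$. Since $E\le\alpha/2$, we conclude that $\int\|u\|\le C$ in total.

By \eqref{eq:I}, $\mathcal I\le C$. So $\|e\|$, $\Delta$ and $\|\theta\|_\op$ are bounded by constants, and the stopping time of Step~3 is not reached. This proves (i). It also gives $\|w\|\le C\|w^L\|$, so \eqref{eq:growth} improves to $\dot E\ge cE$.

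\medskip\noindent\emph{Step 6: the profile.}
We now have $\sM w=p+O(1)$, and so $\dot p^l=\rho\lambda_lp^l+O(1)$. Change time to $\vartheta=\int_{t_0}^t\rho$. For $l\ge1$, the derivative of $e^{-\lambda_l\vartheta}p^l$ in $\vartheta$ is $O(e^{-\lambda_l\vartheta})$. If $\bar p^l$ denotes the value of $e^{-\lambda_l\vartheta}p^l$ at time $\tau$, then
\[
p^l=e^{\lambda_l\vartheta}\bar p^l+O(1),\qquad\|\bar p^l\|\le C .
\]
Since $\|p\|\le C(1+\|w^L\|)\le C(1+\|p^L\|)$, we get
\[
ce^{ct}\le E\le C\|p\|^2\le C\big(1+e^{4\lambda t}\|\bar p^L\|^2\big).
\]
If $\tau$ is below a suitable constant, then $E\le C$, and (ii) holds with $t_\circ=\frac1{2\lambda}\log\alpha$. Otherwise, evaluating the last display at that constant time gives $\|\bar p^L\|\ge c$.

In the second case put $\psi=e^{2\lambda\vartheta}\|\bar p^L\|^2/(m\alpha)$. As $\|p\|\le C\sqrt\alpha$, we have $e^{\lambda\vartheta}\le C\sqrt\alpha$. Hence $\|p^l\|^2\le C\alpha^{\lambda_l/\lambda}$, which is smaller than $\alpha$ by a power of $\alpha$ when $l<L$. By \eqref{eq:alg}, both $\rho$ and $\ell$ equal $1-\psi+O(\alpha^{-c})$. Since $\dot\psi=2\lambda\rho\psi$ and $\ell\ge\epsilon$,
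\[
\frac d{dt}\log\frac\psi{1-\psi}=2\lambda+O(\alpha^{-c}).
\]
Finally, $c/\alpha\le\psi(t_0)\le C/\alpha$. Integrating over a time of at most $\log^2\alpha$ gives (ii).
\end{proof}

\subsection{The flow stays regular}\label{sec:regular}

For $t\le\log^2\alpha$, let $\cE_t\subset\cE$ be the invariant event that the state is regular and $\ell\ge\epsilon$ throughout $[0,t]$.

\medskip\noindent\emph{Regularity implies stability.}
Take two solutions that start in $\cE_t$, at a time at most $t$ when $\|\delta\omega\|\le n^{-1/3}$. Write $A$ for constants that depend only on $L$, $\sigma$ and a bound on $\|\theta\|_\op$ at that time. By duality, (R3) and the bound $\|Y^0(u',r')\|_F\le A\|u'\|\|r'\|$ give
\[
\|\mathrm d\Xi[\delta\omega]\,r\|\le A\sqrt\alpha\|\delta\omega\|,\qquad \|\mathrm d\Xi[\delta\omega]^\top u\|\le A\|\delta\omega\| .
\]
For unit vectors $u',r'$, (R1) gives $\eta(u',r)+\eta(u,r')=\tO(n^{0.01})$. By Lemma~\ref{lem:two}, the same two bounds then hold with $\delta\Xi$ in place of $\mathrm d\Xi[\delta\omega]$. Since $\delta f=\Xi'^\top\delta u+\delta\Xi^\top u$ and $\Xi'\Xi'^\top\succeq\frac{m\alpha}2I$,
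\[
\sqrt\alpha\|\delta u\|\le A\big(\|\delta f\|+\|\delta\omega\|\big).
\]
Insert these bounds into \eqref{eq:rem}, together with $\|v^l\|\le A\sqrt\alpha\|e\|$ and $\eta(u,r)\le2n^{-1/15}$. The factors $\sqrt\alpha$ cancel:
\[
|\cR(\omega,\omega')|\le A(1+\|e\|)\big(\|\delta f\|+\|\delta\omega\|\big)\|\delta\omega\|\le\tfrac12\|\delta f\|^2+A(1+\|e\|^2)\|\delta\omega\|^2 .
\]
The Gauss--Newton term $\|\delta f\|^2$ in \eqref{eq:stab} absorbs the first part of both remainders. We are left with
\[
\frac d{dt}\|\delta\omega\|\le\big(A(1+\|e\|^2)+A'(1+\|e'\|^2)\big)\|\delta\omega\|+\tO(\|\delta X\|_F).
\]
By Lemma~\ref{lem:ode} with $\epsilon=\frac14$, each solution has $\ell\ge\frac14$ for a time of at most $C\log\alpha$, with bounds that do not depend on $\epsilon$. By the same lemma with the given $\epsilon$, it has $\epsilon\le\ell\le\frac14$ for a time of at most $C_\epsilon$. The coefficient of $\|\delta\omega\|$ therefore has integral at most $C\log\alpha+C_\epsilon$. Initial distances of at most $n^{-1/2}\log n$ grow by a factor $\tO(1)$, and so stay below $n^{-1/3}$. Thus the state at time $t$ is stable on $\cE_t$.

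\medskip\noindent\emph{Stability implies regularity with room to spare.}
The following statements hold at time $t$, w.o.p.\ on $\cE_t$. First, \eqref{eq:flat} improves on (R1), and Lemma~\ref{lem:static} then gives $\|R^k\|=\tO(n^{-1/4})$.

Next, $\dot W^l$ is stable by \eqref{eq:flow} and Lemma~\ref{lem:two}. If $\dot\Phi^{l-1}$ is stable, then so is $\dot Z^l=\dot W^l\Phi^{l-1}+W^l\dot\Phi^{l-1}$. Lemma~\ref{lem:flat} gives $\|\dot Z^l\|_\infty=\tO(n^{-1/2})$, and so $\dot\Phi^l=D^l\odot\dot Z^l$ is stable. All these matrices have Frobenius norm $\tO(1)$. It follows that $U=\dot\Xi+\sC ur^\top$ is stable, and that its rows and columns have norm $\tO(n^{-1/2})$. For flat $u',r'$, \eqref{eq:flow} and Lemma~\ref{lem:static} give
\[
u'^\top Ur'=-\mu\sum_ku^{k\top}S^k(u',r')v^{k-1}-\langle S(u',r'),S(u,r)\rangle+(u'^\top\sC u)(r\cdot r')=\tO(n^{-1/4}).
\]
Let $\hat u,\hat r$ be top singular vectors of $U$. The vectors $u'=U\hat r$ and $r'=U^\top\hat u$ are flat, and $u'^\top Ur'=\|U\|^3$. Hence $\|U\|=\tO(n^{-1/12})$, which improves on (R2).

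Finally, for unit $u',r'$, \eqref{eq:flat} gives $\eta(u',r)+\eta(u,r')=\tO(1)$. By Lemma~\ref{lem:two}, the matrices of the quadratic forms
\[
u'\mapsto\|S(u',r)\|^2-m\lambda\|r\|^2\|u'\|^2,\qquad r'\mapsto\|S(u,r')\|^2-\kappa\|r'\|^2
\]
are stable in operator norm. By Lemma~\ref{lem:static}, both forms are at most $\tO(n^{-1/4})$ on flat vectors. Lemma~\ref{lem:gibbs} with $h=\log^2n$ gives (R3) with $1$ in place of $2$.

\medskip\noindent\emph{Continuation.}
The quantities in (R1)--(R3) change at speed at most $n^3$. The improved bounds therefore keep the state regular for a further time $n^{-10}$. At $t=0$ they hold w.o.p.\ on $\cE$, because the initial state is trivially stable. Take a union bound over the multiples of $n^{-10}$. With high probability, the state is regular until $\ell$ reaches $\epsilon$ or $t$ reaches $\log^2\alpha$.

\subsection{Conclusion}

We may assume $\epsilon\le\frac14$. By Lemma~\ref{lem:ode}(ii), for large $\alpha$ the loss reaches $\epsilon$ before time $\log^2\alpha$, and $|t_*-t_\circ|\le C_\epsilon\alpha^{-c}$. The case $\epsilon=\frac14$ gives (a). After the loss reaches $\epsilon$, both it and the logistic function stay in $[0,2\epsilon]$, since both are decreasing. This gives (b), after replacing $\epsilon$ by $\epsilon/2$.

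Suppose that (c) fails. By \eqref{eq:basic}, $\frac d{dt}\|g\|^2\le2(\lambda-\epsilon)\|g\|^2$ before $t_*$. Consequently,
\[
\ell(t+1)-\ell(t+2)\le e^{2(\lambda-\epsilon)}\big(\ell(t)-\ell(t+1)\big)\qquad\text{for }0\le t\le t_*-2 .
\]
For the logistic function, the ratio of these two differences tends to $e^{2\lambda}$ as $t-t_*\to-\infty$. It therefore violates the inequality strictly at $t=t_*-T$, for a constant $T$ that depends on $\epsilon$. By (a), this time exceeds $1$ when $\alpha$ is large. This contradicts (b), applied with a sufficiently small tolerance.\qed

\section{Proof of Thm.~\ref{thm:batch}}

In Sec.~\ref{sec:regular}, $\dot\Phi^L$ was shown to be stable with Frobenius norm $\tO(1)$. By Lemma~\ref{lem:flat} and the same union bound over times, its columns have norm $\tO(n^{-1/2})$ until $\ell$ reaches $\epsilon$. With \eqref{eq:init}, this gives $\Phi^L_s\cdot\Phi^L_{s'}=\delta_{ss'}+\tO(n^{-1/2})$ at all these times. For $|B|\le n^{1/3}$, Gershgorin's theorem shows that the Gram matrix of the columns in $B$ is at least $\frac34I$. The tangent kernel of the batch dominates this Gram matrix. As in \eqref{eq:G}, the Gauss--Newton part of $\cH_B$ therefore contributes at least $\frac34\|g_B\|^2$.

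The bound \eqref{eq:H} applies to the remaining part of $\cH_B$, with $r$ replaced by its restriction to $B$. By (R1), this part has norm $\tO(n^{1/6-0.49}+n^{-0.48})$, which is below $\frac14$ for large $n$.\qed

\end{document}
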